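# On the Exact Succinctness Gap between Good-for-MDPs and Good-for-Games Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Good-for-MDPs (GfM) Büchi automata are known to be exponentially more succinct than good-for-games (GfG) Büchi automata. We show that the gap is factorial and determine it exactly. Let $F_n$ be the $n$th Fubini number, let $n\ge5$, and let acceptance be on transitions. If an $n$-state GfM Büchi automaton has an equivalent GfG Büchi automaton at all, then it has an equivalent deterministic one with at most $4F_{n-1}-1\sim 2(n-1)!/(\ln 2)^n$ states. Over alphabets that grow with $n$, this many states can be necessary, even for GfG Rabin automata. With four letters, linearly many transitions and acceptance on states, $F_{n-2}$ states can still be necessary. For general nondeterministic Büchi automata, the corresponding exact number is $2F_n-1$.

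## 1 Introduction

Good-for-games (GfG) automata [HP06] can resolve their nondeterminism against an adversary who chooses the input. Good-for-MDPs (GfM) automata [HPS+20] only have to cope with inputs that come from a finite Markov decision process. Schewe and Tang [ST23] showed that this weaker demand saves states. They gave GfM Büchi automata with $n+2$ states for which GfG Büchi automata need $\Omega(2^{n/2}/\sqrt n)$ states, a bound that Schewe, Tang and Zhanabekova raised to $\Omega(2^{n/2})$ [STZ]. Exponential gaps are also known for semantically deterministic Büchi automata [AK23], which are GfM [AKL25].

These bounds are far from the best upper bound we know of. That bound is $o((1.65n)^n)$ and makes no use of the GfM property: one builds a deterministic Rabin automaton [Sch09] and replaces its acceptance condition by a Büchi condition when the language permits this [KPB94]. Where in this range does the true gap lie?

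We show that, with acceptance on transitions and for $n\ge5$, it is exactly
$$4F_{n-1}-1\ \sim\ \frac{2\,(n-1)!}{(\ln 2)^n},$$
where the Fubini number $F_m$ counts the ordered partitions of an $m$-element set. This is roughly $(0.53n)^n$. The statement concerns the languages for which a GfG Büchi automaton exists, which are those recognised by deterministic Büchi automata [KS15].

For the lower bound, we give GfM automata $\mathcal G_n$ with $n$ states and $4F_{n-1}-1$ letters, for which even GfG Rabin automata need $4F_{n-1}-1$ states. Neither the large alphabet nor the acceptance on transitions is responsible for the factorial growth. A second family $\mathcal B_n$ has $n$ states, one final state, four letters and $8n-6$ transitions, and requires $F_{n-2}$ states. Both families adapt the cycle-detecting automata behind the factorial lower bounds of Michel [Mic88] and Löding [Löd99] for general Büchi automata.

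For the upper bound, we determinise without Safra trees. If the language is recognised by some deterministic Büchi automaton, then an ordered partition of the reachable states turns out to be all the memory that is needed. This gives $2F_n-1$ states for general Büchi automata with such a language, which we also show to be optimal. The GfM property then reduces the number to $4F_{n-1}-1$.

## 2 Preliminaries

### 2.1 Automata

A *nondeterministic Büchi automaton* (NBA) is a tuple $\mathcal A=(\Sigma,Q,q_0,\delta,\gamma)$ with a finite alphabet $\Sigma$, a finite set $Q$ of states, an initial state $q_0$, and functions $\delta,\gamma:Q\times\Sigma\to2^Q$ with $\gamma(q,\sigma)\subseteq\delta(q,\sigma)$. The function $\delta$ gives the transitions and $\gamma$ the *accepting* transitions. Both extend to sets of states by union. A run is accepting if it takes infinitely many accepting transitions.

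We write $\mathcal A_q$ for $\mathcal A$ with initial state $q$, $\mathcal L(q)$ for its language, and $\mathcal L(S)=\bigcup_{q\in S}\mathcal L(q)$. With $u^{-1}L=\{w\mid uw\in L\}$, we have $\mathcal L(\delta(S,\sigma))=\sigma^{-1}\mathcal L(S)$.

An NBA is *deterministic* (a DBA) if $|\delta(q,\sigma)|\le1$ throughout, so automata may block. It has *acceptance on states* if the accepting transitions are exactly those that enter a given set of final states. Doubling the states moves acceptance from transitions to states and preserves determinism.

A language is *DBA-recognisable* if some DBA recognises it. Such languages are closed under finite unions and intersections. We also use that two $\omega$-regular languages are equal if they contain the same ultimately periodic words.

A *Rabin automaton* has a list of pairs of sets of transitions in place of $\gamma$. A run is accepting if, for some pair, it uses the first set infinitely often and the second only finitely often. Büchi and parity automata are special cases. In a game on a finite graph, a player who can enforce a Rabin condition can do so with a positional strategy [Kla94].

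An automaton is *good-for-games* (GfG) if it has a *resolver*: a strategy that selects each transition from the letters read so far, including the current one, and produces an accepting run on every word of the language. The language of a GfG NBA is DBA-recognisable [KS15].

### 2.2 MDPs and Their Product with NBAs

We use finite state-labelled Markov decision processes (MDPs), as in [STZ]. An MDP $\mathcal M$ has an initial state, and each state $s$ has a label $\ell(s)\in\Sigma$ and a finite nonempty set of actions. Each action is a probability distribution on states. A *Markov chain* (MC) has one action per state. Almost every path of an MC enters a bottom strongly connected component (BSCC) and visits all of its states infinitely often [BK08].

For an $\omega$-regular language $L$, let $\mathrm{PSem}(\mathcal M,L)$ be the supremum, over all strategies, of the probability that the sequence of labels is in $L$.

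In a state $(s,q)$ of the *product* $\mathcal M\times\mathcal A$, a strategy chooses an action of $s$ and a state $q'\in\delta(q,\ell(s))$, and it loses if there is no such $q'$. Then $s'$ is drawn according to the action, and the play continues in $(s',q')$. Let $\mathrm{PSyn}(\mathcal M,\mathcal A)$ be the supremum of the probability that the resulting run of $\mathcal A$ is accepting. Clearly $\mathrm{PSyn}(\mathcal M,\mathcal A)\le\mathrm{PSem}(\mathcal M,\mathcal L(\mathcal A))$.

**Definition 1** ([HPS+20]). An NBA $\mathcal A$ is *good-for-MDPs* (GfM) if these two values agree for every finite MDP $\mathcal M$.

It is enough to check this for MCs [STZ, Theorem 3.1]. Indeed, $\mathrm{PSem}$ is attained by a finite-memory strategy, which induces a finite MC, and a strategy for the product with this MC can be replayed in $\mathcal M\times\mathcal A$.

### 2.3 Slices

A *slice* over $Q$ is a possibly empty tuple $P=(B_1,\dots,B_k)$ of disjoint nonempty subsets of $Q$, called *blocks*. Its *support* is $[P]=B_1\cup\dots\cup B_k$. We write $P(q)=i$ if $q\in B_i$, and $P(q)=\infty$ if $q\notin[P]$.

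A slice is determined by its support and the strict order it induces there. Hence two different slices with the same support can be named $P$ and $P'$ in such a way that, for some $p$ and $q$ in the support,
$$P(q)<P(p)\quad\text{and}\quad P'(p)\le P'(q).\tag{1}$$

The *Fubini number* $F_m$ is the number of slices with a given support of size $m$. The values $F_0,\dots,F_5$ are $1,1,3,13,75,541$, and $F_m\sim m!/(2(\ln2)^{m+1})$. Choosing the first block gives $F_m=\sum_{k<m}\binom mkF_k$ for $m\ge1$. It follows that $F_m\ge mF_{m-1}$, and that there are $\sum_{k\le m}\binom mkF_k=2F_m$ slices over a set of size $m\ge1$.

Let $c_m$ be the number of slices over a set of size $m+1$ whose last block contains a given element. Then $c_0=1$. Choosing the $k$ elements outside the last block, and then a slice over them, gives
$$c_m=1+\sum_{k=1}^m\binom mk\,2F_k=4F_m-1\qquad(m\ge1).$$

## 3 Outline

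Our main result is that, for $n\ge5$,

> translating an $n$-state GfM NBA with a DBA-recognisable language into a GfG NBA takes exactly $c_{n-1}=4F_{n-1}-1$ states in the worst case.

For the lower bound, we use slices as letters and consider the language of words that are not eventually constant. By (1), two different letters with the same support disagree on some pair of states, and an automaton can detect this by moving back and forth between the two. It can always wait for the letter it needs, which makes it GfM. A GfG automaton needs one state per letter.

The upper bound takes three steps. We first show that a deterministic transition system can be turned into a DBA for a DBA-recognisable language if it tracks the residual languages and its rejecting loops are closed under concatenation. We then show that the usual transition system on slices has this closure property. Finally, we show that a GfM automaton always has a single reachable state that accepts the whole residual language. We keep such a state in the last block, and a count of the remaining slices gives $c_{n-1}$.

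Section 6 adds the exact bound for general NBAs.

## 4 GfM vs GfG: The Lower Bound

### 4.1 The Language $\mathcal L_n$ and the GfM NBA $\mathcal G_n$

Let $Q$ have $n\ge2$ elements and fix $r\in Q$. Let $\Sigma_n$ be the set of the $c_{n-1}$ slices over $Q$ whose last block contains $r$. Letting letters describe their own transitions follows Yan's full automata technique [Yan08]. We define
$$\mathcal L_n=\{w\in\Sigma_n^\omega\mid\text{at least two letters occur infinitely often in }w\}.$$
This language is DBA-recognisable, as it is a finite union of intersections of two Büchi conditions on letters.

The NBA $\mathcal G_n=(\Sigma_n,Q,r,\delta,\gamma)$ is given by
$$\delta(p,P)=\{q\in[P]\mid P(q)\le P(p)\},\qquad\gamma(p,P)=\{q\in[P]\mid P(q)<P(p)\}.$$
On the letter $P$, every state in $[P]$ has a self-loop, and $r$ can move to every state in $[P]$. A state outside $[P]$ has an accepting transition to $r$.

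**Lemma 2.** Let $\Lambda\subseteq\Sigma_n$ with $|\Lambda|\ge2$. There is a strategy that starts in $r$, selects transitions on the fly, and produces an accepting run on every word in $\Lambda^\omega$ that contains each letter of $\Lambda$ infinitely often.

*Proof.* Suppose first that some state $q$ is in the support of some, but not all, letters of $\Lambda$. On reading $P$, the strategy moves to $q$ if $q\in[P]$, and to $r$ otherwise. These moves are available from both $q$ and $r$. The run goes from $q$ to $r$ infinitely often, and these transitions are accepting.

Otherwise, all letters of $\Lambda$ have the same support. Take $P,P'\in\Lambda$ and $p,q$ as in (1). The strategy moves to $p$ on the first letter. It waits there for $P$ and takes the accepting transition to $q$. It then waits in $q$ for $P'$, returns to $p$, and repeats. ∎

**Lemma 3.** $\mathcal G_n$ recognises $\mathcal L_n$ and is GfM.

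*Proof.* Along a run on $P^\omega$, the value $P(q)$ of the current state $q$ never increases, and it decreases on every accepting transition. So eventually constant words are rejected.

On any other word, let $\Lambda$ be the set of letters that occur infinitely often. A run can stay in $r$ until only letters from $\Lambda$ remain, and then follow Lemma 2.

In the product with an MC, we stay in $r$ until the MC is in a BSCC. Let $\Lambda$ be the set of labels of this BSCC. If $|\Lambda|=1$, the word is not in $\mathcal L_n$. Otherwise we follow Lemma 2, and the run is almost surely accepting. Hence $\mathrm{PSyn}=\mathrm{PSem}$. ∎

### 4.2 The Naming Game

The next lemma combines a standard game from the study of memory in Muller games [DJW97] with the use of GfG Rabin automata as memory structures [CCL22]. We prove it in the form we need.

**Lemma 4.** Let $\mathcal H$ be a GfG Rabin automaton, and let $w_1,\dots,w_N$ be nonempty words, where $N\ge2$. Suppose that $\mathcal H$ rejects every $w_j^\omega$, and accepts $w_{j_1}w_{j_2}\cdots$ whenever $j_t\ne j_{t+1}$ for all $t$. Then at least $N$ states of $\mathcal H$ are reachable on words in $\{w_1,\dots,w_N\}^*$.

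*Proof.* Eve and Adam play in rounds, starting from the initial state of $\mathcal H$. In a round that starts in $h$, Eve names an index $i$, Adam picks an index $j\ne i$, and Eve chooses a path from $h$ on $w_j$. The next round starts where this path ends. Eve wins if she builds an infinite accepting run.

Eve wins by naming the index that Adam picked in the previous round and following the resolver. This is a Rabin game on a finite graph, so she also has a positional winning strategy. The index it names depends only on $h$.

If fewer than $N$ states can start a round, then some index $j$ is never named. Adam can pick $j$ in every round, and Eve then builds an accepting run on $w_j^\omega$, a contradiction. ∎

Taking the letters of $\Sigma_n$ as the words $w_j$, we obtain:

**Theorem 5.** For $n\ge2$, the $n$-state GfM NBA $\mathcal G_n$ has a DBA-recognisable language, and every equivalent GfG Rabin automaton has at least $4F_{n-1}-1$ states.

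### 4.3 Four Letters and One Final State

The automata of [ST23] have a fixed alphabet, linearly many transitions and acceptance on states. We now meet these three restrictions.

Let $n=m+2$ with $m\ge2$. The NBA $\mathcal B_n$ has the alphabet $\{a,b,c,d\}$ and the states $r,1,\dots,m,f$, where $r$ is initial and $f$ is the only final state. Let $\pi_a$ be the cyclic permutation $(1\,2\,\cdots\,m)$, let $\pi_b$ be the transposition $(1\,2)$, and let $\pi_c$ and $\pi_d$ be the identity. The transitions are:

- $\delta(r,\sigma)=\{r,1,\dots,m\}$;
- $\delta(i,\sigma)=\{\pi_\sigma(i)\}$ for $1\le i\le m$, except that $\delta(2,c)=\{2,1\}$ and $\delta(2,d)=\{2,f\}$;
- $\delta(f,\sigma)=\delta(1,\sigma)$.

These are $8m+10=8n-6$ transitions.

To describe the language, put tokens $1,\dots,m$ on the positions $1,\dots,m$, and let each letter $\sigma$ move them by $\pi_\sigma$. We regard $f$ as position $1$. A run that has left $r$ then rides on a token. The letters $c$ and $d$ *offer* it an edge, labelled with that letter, from the token on position $2$ to the token on position $1$. The run visits $f$ exactly when it takes a $d$-edge. For a word $w$, let $G_w$ be the graph on the tokens that consists of the labelled edges offered infinitely often.

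**Lemma 6.** $\mathcal B_n$ accepts $w$ if, and only if, $G_w$ has a simple cycle with a $d$-edge. Its language is DBA-recognisable, and it is GfM.

*Proof.* The edges that an accepting run takes infinitely often form a strongly connected graph with a $d$-edge, so they contain such a cycle. Conversely, given the cycle, a run can move from $r$ to one of its tokens at any time, and then wait for each edge in turn.

A DBA that stores the arrangement of the tokens can check that a given edge is offered infinitely often. The language is a finite union of finite intersections of such conditions.

Given an MC, we add the arrangement of the tokens to its states. Once this finite MC is in a BSCC, $G_w$ is almost surely the graph of the edges offered in that BSCC. We wait in $r$ until then, and follow a cycle with a $d$-edge if there is one. This accepts almost all paths whose label is in the language. ∎

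**Theorem 7.** For $n\ge4$, every GfG Rabin automaton equivalent to the GfM NBA $\mathcal B_n$ has at least $F_{n-2}$ states.

*Proof.* The permutations $\pi_a$ and $\pi_b$ generate the symmetric group. For each slice $P$ with support $\{1,\dots,m\}$, there is therefore a nonempty word $w_P$ that returns all tokens to their initial positions and offers exactly the following edges:

- the $c$-edges $p\to q$ with $p\ne q$ and $P(q)=P(p)$;
- the $d$-edges $p\to q$ with $P(q)<P(p)$.

No cycle of these edges contains a $d$-edge, so $w_P^\omega$ is rejected. If two different slices occur infinitely often in a concatenation of such words, then (1) provides a cycle $p\to q\to p$ with a $d$-edge. Lemma 4 applies with $N=F_m$. ∎

## 5 GfM vs GfG: The Upper Bound

### 5.1 Marking a Frame

A *frame* for a language $L$ is a finite deterministic transition system over $\Sigma$, all of whose states are reachable from an initial state $t_0$. Each state $t$ carries a language $L_t$, such that

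- $L_{t_0}=L$,
- $L_{t'}=\sigma^{-1}L_t$ for every transition $t\xrightarrow{\sigma}t'$, and
- $\sigma^{-1}L_t=\emptyset$ if $t$ has no $\sigma$-transition.

A *loop* at $t$ is a nonempty word $x$ that leads from $t$ to $t$. It is *rejecting* if $x^\omega\notin L_t$. Rejecting loops can be *rotated*: if $xy$ is a rejecting loop at $t$ and $x$ leads to $t'$, then $yx$ is a rejecting loop at $t'$, because $(xy)^\omega=x(yx)^\omega$. The frame is *closed* if the concatenation of two rejecting loops at the same state is always rejecting.

We *mark* those transitions that no rejecting loop traverses. This is the marking that Krishnan, Puri and Brayton use for deterministic Rabin automata [KPB94], and closedness is a weak, one-sided form of the cycle-consistency of [BRV22].

**Lemma 8.** Let $L$ be DBA-recognisable. A closed frame for $L$, with the marked transitions as accepting transitions, is a DBA for $L$.

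*Proof.* We first show that, if a nonempty word $x$ labels a path of unmarked transitions from $t$, then $xz$ is a rejecting loop at $t$ for some word $z$.

For a single transition, this follows by rotation. For a path labelled $x\sigma$, let $x$ lead to $t'$. By induction, there are rejecting loops $xz$ at $t$ and $\sigma z'$ at $t'$. By rotation, $zx$ is rejecting at $t'$, and by closedness so is $\sigma z'zx$. Rotating back shows that $x\sigma z'z$ is rejecting at $t$.

We now compare the two languages on an ultimately periodic word. If the frame blocks on it, the word is in neither language. Otherwise we can write it as $ux^\omega$, where $u$ leads to a state $t$ and $x$ is a loop at $t$. If $ux^\omega\notin L$, then $x$ is rejecting and traverses no marked transition, as required.

Let $ux^\omega\in L$, and assume that $x$ traverses no marked transition. Let $\mathcal D$ be a DBA for $L$ with $N$ states. By the first part, $x^Nz$ is a rejecting loop at $t$ for some $z$. Every word $u_i=u(x^Nz)^i$ leads to $t$, so $u_ix^\omega\in L$.

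Two of the states that $\mathcal D$ reaches on $u_i,u_ix,\dots,u_ix^N$ coincide. As $\mathcal D$ accepts $u_ix^\omega$, it takes an accepting transition between them. This holds for all $i$, so $\mathcal D$ accepts $u(x^Nz)^\omega$. This contradicts the choice of $z$. ∎

### 5.2 Loops of Slices

Fix an NBA $\mathcal A$ with $n$ states. We use the successor operation of reduced split trees [MS95, KW08], which has also been used to define congruences for ultimately periodic words [LTT+21]. For a slice $P=(B_1,\dots,B_k)$, take the list
$$\gamma(B_1,\sigma),\ \delta(B_1,\sigma),\ \dots,\ \gamma(B_k,\sigma),\ \delta(B_k,\sigma),$$
keep only the leftmost occurrence of each state, and drop the empty sets. The result is the slice $\mathrm{split}(P,\sigma)$, whose support is $\delta([P],\sigma)$. What remains of $\gamma(B_i,\sigma)$ is the *left child* of $B_i$, and what remains of $\delta(B_i,\sigma)$ is its *right child*.

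Section 5.3 needs some more freedom. We say that $P'$ *follows* $P$ on $\sigma$ if it is obtained from $\mathrm{split}(P,\sigma)$ in two steps, each of which may do nothing:

1. delete some states, dropping blocks that become empty;
2. append, on the right, blocks of states from outside $\delta([P],\sigma)$.

The surviving blocks remain left or right children, while appended blocks have no parent.

A *slice cycle* at $P$ for a nonempty word $x=\sigma_1\cdots\sigma_l$ is a sequence $P=P_0,P_1,\dots,P_l=P$ in which each $P_t$ follows $P_{t-1}$ on $\sigma_t$. A run $p_0p_1\cdots$ on $x$ or $x^\omega$, starting in any state, is *inside* the cycle if $p_t\in[P_{t\bmod l}]$ for all $t$. The cycle is *quiet* if no accepting run on $x^\omega$ is inside it.

**Lemma 9.** The concatenation of two quiet slice cycles at the same slice is quiet.

*Proof.* We show that every run $p_0\cdots p_l$ on $x$ inside a quiet cycle at $P=(B_1,\dots,B_k)$ satisfies
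$$P(p_l)\le P(p_0),\ \text{ strictly if the run takes an accepting transition.}\tag{2}$$
This implies the lemma. A run on $(xy)^\omega$ inside the concatenation is a sequence of such finite runs on $x$ and $y$, and the index in $P$ can decrease only finitely often.

We identify blocks with their indices. Let $\varphi_t(j)$ be the parent in $P_{t-1}$ of block $j$ of $P_t$. We put $\varphi_t(j)=\infty$ for appended blocks, and $\varphi_t(\infty)=\infty$. Each $\varphi_t$ is monotone, and so is $\varphi=\varphi_1\circ\dots\circ\varphi_l$. The *ancestors* of block $j$ of $P_l$ are $j_l=j$ and $j_{t-1}=\varphi_t(j_t)$, so that $j_0=\varphi(j)$.

*Claim 1. If $\varphi(j)=j$ for a block $j$, then $j_1,\dots,j_l$ are all right children.*

Every state in a child has a predecessor in the parent, and for a left child the connecting transition can be chosen accepting. If some $j_t$ were a left child, every state of $B_j$ would thus be reachable from a state of $B_j$ by a run on $x$ that is inside the cycle and takes an accepting transition. As $B_j$ is finite, tracing these runs backwards eventually repeats a state. This yields an accepting run on $x^\omega$ inside the cycle, which is impossible.

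*Claim 2. $\varphi(j)\ge j$ for every block $j$.*

Otherwise let $j$ be minimal with $\varphi(j)<j$. Then $j\ge2$ and
$$j-1\le\varphi(j-1)\le\varphi(j)\le j-1.$$
So the blocks $j-1$ and $j$ of $P_l$ both descend from block $j-1$ of $P_0$. At the first step where their ancestors differ, these are the two children of one block. By monotonicity, the ancestor of $j-1$ is the left child. This contradicts Claim 1 for $j-1$.

To prove (2), put $i_t=P_t(p_t)$ and $j=i_l$. The state $p_t$ is a successor of $p_{t-1}$, so it is not in an appended block. As only leftmost occurrences are kept, $\varphi_t(i_t)\le i_{t-1}$. Downward induction now gives $j_t\le i_t$ for all $t$, since
$$j_{t-1}=\varphi_t(j_t)\le\varphi_t(i_t)\le i_{t-1}.\tag{3}$$
With Claim 2, we get $i_l=j\le\varphi(j)=j_0\le i_0$.

Suppose that $i_l=i_0$. Then $\varphi(j)=j$ and $j_0=i_0$. Whenever $j_{t-1}=i_{t-1}$, (3) shows that $i_t$ is a child of $j_{t-1}$. As $i_t\ge j_t$ and $j_t$ is the right child by Claim 1, we get $i_t=j_t$. So every step of the run leads from a block to its right child. An accepting successor of a block never lies in that block's right child, and hence the run takes no accepting transition. ∎

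**Theorem 10.** Every $n$-state NBA with a DBA-recognisable language has an equivalent DBA with at most $2F_n-1$ states.

*Proof.* The nonempty slices reachable from $(\{q_0\})$ under $\mathrm{split}$ form a frame with $L_P=\mathcal L([P])$. There are at most $2F_n-1$ of them. A loop at $P$ defines a slice cycle, and every run from $[P]$ is inside it. So the loop is rejecting exactly when the cycle is quiet. The frame is closed by Lemma 9, and Lemma 8 applies. ∎

### 5.3 A Frame for GfM Automata

Now let $\mathcal A$ be GfM, and assume that no state has an empty language. We call a state $g$ *good* if $\mathcal A_g$ is GfM. A state $g$ *covers* a state $q$ if $g$ is good and $\mathcal L(q)\subseteq\mathcal L(g)$. It covers a set if it covers all its elements. Covering is transitive, and good states cover themselves.

The following lemma is the only place where the upper bound involves MDPs. The link between the GfM property and transitions that preserve the residual language is also used in the decision procedure of [STZ].

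**Lemma 11.** If $g$ covers $S$ and $\delta(S,\sigma)\ne\emptyset$, then some state in $\delta(g,\sigma)$ covers $\delta(S,\sigma)$.

*Proof.* Let $D=\delta(g,\sigma)$ and $K=\sigma^{-1}\mathcal L(g)=\mathcal L(D)$. Then $K$ contains the nonempty language $\mathcal L(\delta(S,\sigma))$, so $D\ne\emptyset$. It suffices to find a good state in $D$ with language $K$.

Assume that there is none. Then every $q\in D$ has an MDP $\mathcal M_q$ with
$$\mathrm{PSyn}(\mathcal M_q,\mathcal A_q)<\mathrm{PSem}(\mathcal M_q,K).$$
If $\mathcal L(q)\ne K$, we take an MC that produces a single ultimately periodic word from $K\setminus\mathcal L(q)$. Otherwise we take a witness that $\mathcal A_q$ is not GfM.

Let $\mathcal M$ start in a fresh state labelled $\sigma$, and move from there to the initial state of $\mathcal M_p$ for a uniformly random $p\in D$. The automaton has to choose its first transition before $p$ is drawn. Therefore
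$$\mathrm{PSyn}(\mathcal M,\mathcal A_g)=\max_{q\in D}\frac1{|D|}\sum_{p\in D}\mathrm{PSyn}(\mathcal M_p,\mathcal A_q)<\frac1{|D|}\sum_{p\in D}\mathrm{PSem}(\mathcal M_p,K)=\mathrm{PSem}(\mathcal M,\mathcal L(g)).$$
Here each summand on the left is at most the corresponding one on the right, and strictly smaller for $p=q$. This contradicts that $g$ is good. ∎

We now define a frame $\mathcal T$. It uses breakpoint-style resets, similar to those of slim automata [HPS+20], and it removes states by language inclusion, an optimisation known from determinisation [LP19].

A state of $\mathcal T$ is a pair $(U,V)$ of slices with disjoint supports, where $V$ is nonempty. We call $U$ the *front* and $V$ the *rear*, and write
$$S=[U]\cup[V],\qquad R=\text{the last block of }V,\qquad X=S\setminus R.$$
The language of $(U,V)$ is $\mathcal L(S)$. The initial state is $\big((),(\{q_0\})\big)$, and only reachable states are kept.

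For a letter $\sigma$, let $\hat S=\delta(S,\sigma)$ and $\hat X=\delta(X,\sigma)\cup\gamma(S,\sigma)$. The $\sigma$-successor is defined as follows, with all choices made according to a fixed order on $Q$.

1. If $\hat S=\emptyset$, there is no successor.
2. If some $g\in\hat X$ covers $\hat S$, we *reset* to $\big((),(\{g\})\big)$.
3. Otherwise the successor is $(U',V')$. The front $U'$ is $\mathrm{split}(U,\sigma)$, followed by a singleton block for each good state in $\hat X\setminus\delta([U],\sigma)$. The rear $V'$ is $\mathrm{split}(V,\sigma)$ without the states that are covered by some state in $[U']$.

**Lemma 12.** $\mathcal T$ is well defined and is a frame for $\mathcal L(\mathcal A)$. Its transitions of the third kind satisfy $S'\subseteq\hat S$ and $X'\subseteq\hat X$. Its states satisfy:

- **(I1)** some state in $R$ covers $S$, and no state in $X$ does;
- **(I2)** each block of $U$ is covered by some state in $[U]$;
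- **(I3)** all good states in $X$ are in $[U]$, and no state in $[U]$ covers a state in $[V]$.

*Proof.* The three properties hold in the initial state and after a reset. For a reset to $g$, we have $\mathcal L(g)=\mathcal L(\hat S)=\sigma^{-1}\mathcal L(S)$. If $\hat S=\emptyset$, this residual language is empty. It remains to consider a transition of the third kind from a state that satisfies (I1)–(I3).

Each block of $\mathrm{split}(U,\sigma)$ is contained in $\delta(B,\sigma)$ for a block $B$ of $U$. By (I2) and Lemma 11, it is covered by a state in $\delta([U],\sigma)\subseteq[U']$. The appended singletons cover themselves. This proves (I2) for $U'$, and it shows that $[U']$ and $[V']$ are disjoint. Moreover, $[U']\subseteq\hat X$ because $[U]\subseteq X$.

By (I1) and Lemma 11, some $g'\in\delta(R,\sigma)$ covers $\hat S$. As there is no reset, no state in $\hat X$ covers $g'$. In particular, $g'\notin\hat X$, and $g'$ is not deleted from the rear. All blocks of $\mathrm{split}(V,\sigma)$ other than the right child of $R$ are contained in $\hat X$. So $g'$ lies in this right child, which is the last block.

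Hence $V'$ is nonempty, $g'\in R'$, $S'\subseteq\hat S$ and $X'\subseteq\hat X$. The state $g'$ covers $S'$, and no state in $X'$ covers $g'$, which gives (I1). Property (I3) follows from $X'\subseteq\hat X$ and the definition of $U'$ and $V'$. Finally, $\mathcal L(S')=\mathcal L(g')=\mathcal L(\hat S)=\sigma^{-1}\mathcal L(S)$. ∎

**Lemma 13.** $\mathcal T$ is closed.

*Proof.* We first show that a loop $x$ with a reset is not rejecting. On $x^\omega$, the frame resets infinitely often, to states $g_1,g_2,\dots$ of $\mathcal A$. The first of them is reachable from the set $S$ at the start of the loop. Between the resets to $g_i$ and $g_{i+1}$, the inclusions $S'\subseteq\hat S$ and $X'\subseteq\hat X$ ensure that every state in $S$ is reachable from $g_i$, and that every state in $X$ is reachable through an accepting transition. Thus $g_{i+1}\in\hat X$ is reachable from $g_i$ through an accepting transition. These pieces form an accepting run on $x^\omega$.

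Now let $x$ and $y$ be rejecting loops at $(U,V)$. They contain no reset, so each defines a slice cycle of fronts and a slice cycle of rears. All four cycles are quiet, because no state in $S$ accepts $x^\omega$ or $y^\omega$. By Lemma 9, the front cycle and the rear cycle of $xy$ are quiet too.

Assume that $(xy)^\omega\in\mathcal L(S)$. By (I1), there is an accepting run from a state in $R\subseteq[V]$. It is not inside the rear cycle, so at some step its current state is deleted from the rear. That state is covered by a state $g$ in the front, and $g$ has an accepting run on the remaining suffix. This run never leaves the front, as nothing is deleted there. From the next multiple of $|xy|$ onwards, it is an accepting run on $(xy)^\omega$ inside the front cycle, a contradiction. ∎

### 5.4 Counting the States

**Lemma 14.** If $n\ge5$, then $\mathcal T$ has at most $c_{n-1}$ states.

*Proof.* By (I2) and (I3), $[U]$ consists of exactly those states in $S$ that are covered by some state in $X$. So the concatenated slice $UV$ determines $(U,V)$, and we can count these slices.

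Number the states of $\mathcal A$ by $0,\dots,n-1$ such that $\mathcal L(p)\subsetneq\mathcal L(q)$ implies $p<q$, and such that the good states come last among the states with the same language.

For a state of $\mathcal T$, let $m=\max S$, and let $g\in R$ cover $S$. As $m\ge g$ and $\mathcal L(m)\subseteq\mathcal L(g)$, the two languages are equal and $m$ is good. So $m$ covers $S$, and $m\in R$ by (I1). For each $m$, there are therefore at most $c_m$ states of $\mathcal T$ with $\max S=m$, and none unless $m$ is good. This proves the lemma if $\mathcal A$ has only one good state.

Otherwise let $s$ be the largest good state below $n-1$. We improve the bound for $\max S=n-1$ by distinguishing two cases.

- Suppose that $s\notin X$. Then $s$ is in $R$ or outside $S$, which leaves at most $2c_{n-2}$ slices.

- Suppose that $s\in X$. By (I3), $s$ lies in a block $B$ of $U$. By (I2), $B$ is covered by some $g\in[U]$, and $g\ne n-1$ because $n-1\in R$. Thus $g\le s$ and $\mathcal L(s)\subseteq\mathcal L(g)$, so these languages are equal and $s$ covers $B$. By (I3), $s$ covers no state in $R$.

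  Now remove the block $R$ from $UV$, and add $R\setminus\{n-1\}$ to $B$. This map is injective, because the added states are exactly those in the block of $s$ that $s$ does not cover. Its values are slices over $\{0,\dots,n-2\}$ whose support contains $s$, and there are $2F_{n-1}-2F_{n-2}$ of these.

The number of states of $\mathcal T$ is therefore at most
$$\sum_{m=0}^{n-2}c_m+2c_{n-2}+2F_{n-1}-2F_{n-2}.\tag{4}$$
For $n=5$, this is $66+102+150-26=292$, while $c_4=299$.

Let $n\ge6$. We have $c_{m+1}\ge3c_m$, as an additional element can be left out, put into the last block, or made a new first block. So the sum in (4) is at most $\frac32c_{n-2}$, and (4) is at most
$$12F_{n-2}+2F_{n-1}-\tfrac72.$$
Moreover, $F_{n-1}\ge6F_{n-2}$. This reads $541\ge450$ for $n=6$, and it follows from $F_{n-1}\ge(n-1)F_{n-2}$ for $n\ge7$. Hence (4) is below $4F_{n-1}-1=c_{n-1}$. ∎

**Theorem 15.** For $n\ge5$, every $n$-state GfM NBA with a DBA-recognisable language has an equivalent DBA with at most $4F_{n-1}-1$ states.

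*Proof.* The empty language needs only one state. If a state other than the initial one has an empty language, we delete it, and Theorem 10 gives a DBA with at most $2F_{n-1}-1$ states. Otherwise Lemmas 12–14 provide a closed frame with at most $4F_{n-1}-1$ states, and Lemma 8 turns it into a DBA. ∎

As DBAs are GfG, Theorems 5 and 15 give our main result.

**Corollary 16.** Let $n\ge5$. Among the $n$-state GfM NBAs with a DBA-recognisable language, over arbitrary finite alphabets, the worst-case size of a smallest equivalent GfG NBA is exactly $4F_{n-1}-1$. The number is the same if the target is a DBA, a GfG parity automaton or a GfG Rabin automaton.

For acceptance on states, we combine Lemma 6 and Theorem 7 with Theorem 15, doubling the states of the DBA.

**Corollary 17.** Let $n\ge5$. If both the GfM NBA and the GfG NBA have acceptance on states, then this worst-case size lies between $F_{n-2}$ and $8F_{n-1}-2$. These bounds differ by a factor of $O(n)$, and the lower bound holds over four letters.

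## 6 GfM vs General Nondeterminism

To see how much of the succinctness of general NBAs is retained by GfM NBAs, we show that Theorem 10 is also optimal.

The NBA $\mathcal N_n$ has $n$ states, an arbitrary initial state $q_0$, and two kinds of letters.

- Every nonempty slice $P$ is a letter. The transitions from the states in $[P]$ are defined by the same formulas as in $\mathcal G_n$. All other states have only a non-accepting self-loop.
- For every state $p$ and nonempty set $S$ of states, there is a *jump* letter $(p,S)$. It has accepting transitions from $p$ to all states in $S$, and no other transitions.

**Lemma 18.** The language of $\mathcal N_n$ is DBA-recognisable.

*Proof.* Call a transition $(p,\sigma,q)$ *recurrent* in a word if the word has infinitely many prefixes $u\sigma$ such that $p$ is reachable on $u$. A DBA can check this with the subset construction. It therefore suffices to show that a word is accepted exactly when

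- some jump transition is recurrent, or
- some simple cycle of recurrent non-jump transitions contains an accepting transition.

The transitions that an accepting run takes infinitely often witness one of these conditions.

Conversely, either condition implies that every prefix has a run, so there is an infinite run by König's lemma. If the word contains infinitely many jump letters, this run is accepting. If not, the second condition holds. After the last jump letter, every state has a self-loop on every remaining letter, so a run can reach the cycle and wait for each of its transitions in turn. ∎

**Theorem 19.** For $n\ge1$, every GfG Rabin automaton equivalent to $\mathcal N_n$ has at least $2F_n-1$ states.

*Proof.* Let $\mathcal H$ be such an automaton and $L$ its language. Fix a resolver, and remove all transitions that it never uses. If the resolver is in state $h$ after reading $u$, then $\mathcal H_h$ is GfG and recognises $u^{-1}L$. Every remaining transition $h\xrightarrow{\sigma}h'$ thus satisfies $\mathcal L(\mathcal H_{h'})=\sigma^{-1}\mathcal L(\mathcal H_h)$.

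The languages $\mathcal L(S)$ of the nonempty sets $S$ of states of $\mathcal N_n$ are nonempty and pairwise different, because $(p,\{p\})^\omega\in\mathcal L(S)$ if, and only if, $p\in S$.

Fix such a set $S$, and let $h$ be the state of the resolver after the letter $(q_0,S)$. Then $\mathcal H_h$ recognises $\mathcal L(S)$. Each of the $F_{|S|}$ letters $P$ with $[P]=S$ satisfies $\delta(S,P)=S$. So all states reachable from $h$ on these letters have the language $\mathcal L(S)$.

As in Lemmas 2 and 3, a word over these letters is in $\mathcal L(S)$ exactly when it is not eventually constant. By Lemma 4, at least $F_{|S|}$ states of $\mathcal H$ have the language $\mathcal L(S)$. For $|S|=1$, the state $h$ itself shows this. Summing over all nonempty sets $S$ gives $2F_n-1$. ∎

With Theorem 10, we have:

**Corollary 20.** Among the $n$-state NBAs with a DBA-recognisable language, over arbitrary finite alphabets, the worst-case size of a smallest equivalent GfG NBA, or DBA, is exactly $2F_n-1$. For $n\ge5$, this lies strictly between the worst cases for GfM NBAs with $n$ and with $n+1$ states.

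## 7 Conclusion

The succinctness gap between GfM and GfG Büchi automata is factorial. With acceptance on transitions, unrestricted alphabets and $n\ge5$, it is exactly $4F_{n-1}-1$, compared with $2F_n-1$ for general Büchi automata. Restricting the automata to four letters and acceptance on states changes it by a factor of at most $O(n)$.

Our upper bounds rely on the language being DBA-recognisable. For arbitrary GfM Büchi automata, the cost of a translation to GfG Rabin automata lies between our lower bound and the $o((1.65n)^n)$ of [Sch09]. We leave its exact value open.
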